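\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\title{The giant component of a random \v{C}ech bar code and reconstruction from the average persistence landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the finite bars in degree $1\le k\le d-1$ of the \v{C}ech filtration of a homogeneous Poisson process with $n$ expected points on the flat $d$-torus. We show that averaging the persistence landscapes of a fixed number of independent such bar codes loses almost nothing. With high probability the exact average determines every bar, and it determines the sample of origin for all but $(\log n)^{O(1)}$ of them. For polynomially many samples the exceptions form a fraction at most $n^{-1/2}(\log n)^{O(1)}$. We also prove, in this model, Bubenik's prediction that the bar code has a giant component. For $k=d-1$ the number of bars outside it is bounded in probability. For $k\le d-2$ the bar code has asymptotically $\gamma\log n$ components, for an explicit $\gamma$, and we find limit laws for the end of the giant component and for the sizes of the components that follow it. In these degrees the average of two or more landscapes leaves at least $\gamma\log n$ bars ambiguous, with high probability.
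\end{abstract}

\maketitle

\section{Introduction}

The persistence landscape~\cite{Bu15} turns a bar code into a sequence of functions, and these can be averaged. One expects an average to forget its summands. Bubenik~\cite{Bu20} observed that the corners of an average landscape can remember them, provided that the endpoints of the bars are generic and that each bar code is connected. In support of the second hypothesis he pointed to experiments in which the intersection graph of the bars appears to have a giant component. This leaves two questions. How connected is the bar code of a random point cloud? And how much of a family of such bar codes can be recovered from their average landscape?

We study both questions for the \v{C}ech filtration of a homogeneous Poisson process with $n$ expected points on the flat $d$-torus. We consider the finite bars in a fixed degree $1\le k\le d-1$. Their number is of order $n$.

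Our first result is a reconstruction theorem (Theorem~\ref{thm:reconstruct}). Take $N$ independent samples, with $N$ at most polynomial in $n$. With high probability, an explicit procedure reads off all of their bars from the exact average landscape and sorts them into $N$ bar codes, misplacing at most
\[
N\min(N,\sqrt n)\,(\log n)^{C}
\]
of them. For fixed $N$ this is a polylogarithmic number. When $k\le d-2$ and $N\ge2$, an ambiguity of at least a constant times $\log n$ bars is really present (Corollary~\ref{cor:ambiguous}). We do not determine the optimal power of the logarithm, and we do not treat landscapes observed with noise.

Our second result describes the components. The giant component exists in every degree. For $k=d-1$ it misses only a number of bars that is bounded in probability (Theorem~\ref{thm:top}). For $k\le d-2$ it ends in a long run of gaps (Theorem~\ref{thm:components}). There are $(\gamma+o(1))\log n$ components, where $\gamma$ is given in~\eqref{eq:gamma}. For loops in dimension three, $\gamma=3\pi^2/16$. The giant component misses $(\gamma+o(1))\log n\log\log n$ bars, with Gumbel fluctuations. It ends when the expected number of points in a ball reaches
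\[
\log n+(k-2)\log\log n-\log\log\log n+O(1).
\]
The size of the second largest component, divided by $\gamma\log n$, has limiting distribution function $\prod_{j\ge1}(1-e^{-jx})$.

Along the way we correct the reconstruction theorem of~\cite{Bu20}, which fails for nested bars (Example~\ref{ex:nested}). What an average landscape records is which bars \emph{cross}. Crossings leave at most about $\sqrt n$ bars of each random bar code unattached. To place these we use the level of the landscape at which a bar is born, together with the fact that independent samples rarely have nearly equal Betti numbers.

\subsubsection*{Related work}

The idea of locating bars through arithmetic progressions among the corners of an average landscape is Bubenik's~\cite{Bu20}. The corners of a single landscape are analyzed in~\cite{BBE}. The different problem of recovering points from a bar code is studied in~\cite{BHLLT}.

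For random \v{C}ech complexes, Kahle~\cite{Ka} found the range of radii in which homology is present, and Bobrowski and Weinberger~\cite{BW} sharpened its upper end. Limiting persistence diagrams are obtained in~\cite{HST}, and the most persistent bars are studied in~\cite{BKS,BS}. Chenavier and Hirsch~\cite{CH} study extreme lifetimes, including the shortest. The arguments of Sections~\ref{sec:counting} and~\ref{sec:planting} are of the same kind as theirs.

Closest to Section~\ref{sec:components} is the work of Bobrowski~\cite{Bo}. For $k\le d-2$ he shows that homology stops changing at $\log n+(k-1)\log\log n$, and that the last cycles are created by a simplex and destroyed by one of its cofacets. He conjectures that the threshold at a single fixed radius is $\log n+(k-2)\log\log n$. Connectivity of the bar code involves all radii at once, and the first gap after the giant component comes earlier than either value. We find it by comparing the last bars with an infinite-server queue, a classical model for coverage of the line~\cite{Ha}.

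\subsubsection*{Outline of the paper}

Section~\ref{sec:background} sets up the model. Section~\ref{sec:average} identifies what a generic average landscape determines. Section~\ref{sec:crossing} constructs a giant family of crossing bars, and Section~\ref{sec:reconstruct} uses it to prove the reconstruction theorem. Section~\ref{sec:components} describes the components of the bar code.

\section{Background}\label{sec:background}

\subsection{Bar codes and their graphs}

A \emph{bar code} $D$ is a finite multiset of intervals $[a,b)$, each with a \emph{birth} $a$ and a \emph{death} $b<\infty$. Let $\beta_D(s)$ be the number of bars containing $s$.

The \emph{components} of $D$ are those of the graph that joins two bars when they intersect \cite[Definition 5.2]{Bu20}. They are ordered from left to right. Two bars $[a,b)$ and $[a',b')$ \emph{cross} if $a<a'<b<b'$ or $a'<a<b'<b$. The \emph{crossing components} of $D$ are those of the graph that joins two bars when they cross.

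\subsection{Persistence landscapes}

The \emph{tent} of $[a,b)$ is the function $s\mapsto\max(0,\min(s-a,b-s))$. The landscape function $\lambda_j(D)$ takes at $s$ the $j$th largest value of the tents, or $0$ if there are fewer than $j$ bars. The \emph{average landscape} of $D_1,\dots,D_N$ is the sequence $\bar\lambda_j=\frac1N\sum_i\lambda_j(D_i)$. A \emph{kink} of a piecewise linear function is a point at which its slope changes, and its \emph{size} is the change.

\subsection{Random \v{C}ech bar codes}

Fix $d\ge2$, a degree $1\le k\le d-1$, and a coefficient field. Let $\omega_j$ be the volume of the unit ball in $\R^j$. Let $T$ be the flat cubical torus of volume $n\omega_d$, and let $P$ be a Poisson process on $T$ of intensity $1/\omega_d$. This is the usual model on the unit torus, rescaled so that a ball of radius $r$ contains $r^d$ points on average. We call $t=r^d$ the \emph{value} of $r$.

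Let $f$ be the distance to $P$, and let $X_r=\{f\le r\}$. We write $D$ for the set of finite bars of $H_k(X_r)$, parametrized by $r$. The $\binom dk$ infinite bars are discarded.

Throughout, $L=\log n$ and $n$ is large. The positive constants $c$ and $C$ depend only on $d$ and $k$ and may change from line to line. An event holds \emph{with high probability} if its probability tends to $1$, and \emph{with overwhelming probability} if it fails with probability at most $e^{-cL^2}$. A union bound over a net shows that, with overwhelming probability, $X_r=T$ when $t=L^2$. We set $D=\emptyset$ if this fails. All balls that we use are therefore isometric to Euclidean balls.

\subsection{Critical simplices}

The \emph{radius} $\rad\sigma$ of a set $\sigma$ of points is that of the smallest ball containing it. The center $z$ of this ball lies in the convex hull of the points of $\sigma$ on its boundary. Averaging over those points gives, for every $y$,
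\begin{equation}\label{eq:meb}
\max_{p\in\sigma}|p-y|^2\ge(\rad\sigma)^2+|y-z|^2 .
\end{equation}
The \v{C}ech complex $C_r$ consists of the subsets of $P$ of radius at most $r$. By the nerve theorem, $C_r$ and $X_r$ have the same persistent homology.

A simplex is \emph{critical} if its circumcenter lies in its relative interior and its open circumball contains no point of $P$. We use the following consequences of Morse theory~\cite{BE,BW,Bo}. Almost surely, a critical simplex of positive dimension is the only simplex with its radius. The endpoints of $D$ are distinct. Births are radii of critical $k$-simplices, and deaths are radii of critical $(k+1)$-simplices.

The Mecke formula~\cite{LP} and the Blaschke--Petkantschin formula give the following description~\cite{BW,ENR}. The values of the critical $k$-simplices have intensity
\begin{equation}\label{eq:intensity}
\alpha\,n\,t^{k-1}e^{-t}\,dt,\qquad 0<t\le L^2,
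\end{equation}
where $\alpha>0$ depends only on $d$ and $k$. For $k=1$ it is $2^{d-1}$. Under the \emph{Palm law} at the value $t=r^d$, the simplex has a uniformly distributed center $z$ and vertices $z+ru_0,\dots,z+ru_k$. The law of $(u_0,\dots,u_k)$ does not depend on $t$. It has a bounded density with respect to the law of independent uniform unit vectors in a uniformly random $k$-dimensional subspace. The remaining points form a Poisson process outside $B(z,r)$.

\section{What an average landscape determines}\label{sec:average}

In this section we show that a generic average landscape determines the bars, their crossings, and the levels at which they are born. We then show that random \v{C}ech bar codes are generic.

\subsection{Nested bars}

\begin{example}\label{ex:nested}
Perturb the intervals $I=[0,10)$, $I'=[1,11)$, $J=[2,3)$ and $J'=[5,6)$ so that their eight endpoints are linearly independent over $\mathbb Q$. Compare the bar codes $\{I,J\}$, $\{I',J'\}$ with the bar codes $\{I,J'\}$, $\{I',J\}$. In each of the four, $\lambda_1$ is the tent of the outer bar and $\lambda_2$ is the tent of the inner bar. So the two pairs have the same average landscape.
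\end{example}

Both pairs are connected and arithmetically independent in the sense of~\cite{Bu20}. Thus \cite[Theorem 5.11]{Bu20} needs a stronger hypothesis. The bipartite graph in its proof has edges for crossings but not for nestings, so Lemma 5.7 there holds for crossing components.

\subsection{Kinks}

\begin{definition}
A family $D_1,\dots,D_N$ is \emph{generic} if all of its endpoints are distinct and the following holds. For every birth $a$ and death $b$ in the family, $a+b$ is not the sum of any other unordered pair of endpoints, repetition being allowed.
\end{definition}

\begin{proposition}\label{prop:kinks}
For a generic family, $N$ and the average landscape determine
\begin{enumerate}
\item the bars of $\bigcup_iD_i$;
\item the pairs of bars that lie in the same $D_i$ and cross;
\item for each bar $[a,b)\in D_i$, its \emph{level} $\beta_{D_i}(a)$.
\end{enumerate}
In particular, they determine all crossing components of the $D_i$. If each $D_i$ has a single crossing component, they determine the family up to order.
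\end{proposition}

\begin{proof}
A kink of $\lambda_j(D_i)$ occurs at a kink of a tent or where two tents meet at positive height. There are three cases.

At an endpoint, exactly one $\lambda_j(D_i)$ has a kink, of size $1$. For a birth $a$, this $j$ is $\beta_{D_i}(a)$. At the midpoint of a bar, exactly one $\lambda_j(D_i)$ has a kink, of size $-2$. Finally, two tents meet at positive height exactly when their bars cross. If $a<a'<b<b'$, they meet at $(a'+b)/2$. There one $\lambda_j(D_i)$ has a kink of size $2$, and $\lambda_{j+1}(D_i)$ has a kink of size $-2$.

By genericity all of these locations are distinct, so nothing cancels in $N\bar\lambda_j$. We can therefore find the endpoints and recognize the kinks of the other two types. Each of the latter is the mean of a unique pair of endpoints. This gives the bars and the crossings.
\end{proof}

\subsection{Genericity of random bar codes}

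\begin{lemma}\label{lem:generic}
Independent copies $D_1,\dots,D_N$ of $D$ are almost surely generic.
\end{lemma}

\begin{proof}
Endpoints from different samples are almost surely distinct, since a given number is almost surely not a critical radius. Condition on the number of points in each sample. A forbidden equation has the form $\sum_\sigma c_\sigma R_\sigma=0$ with integer coefficients. Here the $\sigma$ are distinct sets of $k+1$ or $k+2$ points, $R_\sigma$ is the circumradius of a lift of $\sigma$ to $\R^d$, and $c_\tau\ne0$ for the set $\tau$ of $k+2$ points that gives the death $b$. There are countably many such equations, so it suffices to show that each defines a null set.

Each $R_\sigma^2$ is a rational function of the coordinates. Hence so is the product of the expressions $\sum\pm c_\sigma R_\sigma$ over all choices of signs. Take a general configuration among those in which the lift of $\tau$ lies in a $k$-plane. Its $k+2$ points lie on no sphere, so $R_\tau\to\infty$ as we approach it. Every other $\sigma$ omits a vertex of $\tau$. It is therefore nondegenerate in this configuration, and $R_\sigma$ stays bounded. So the product is not identically zero.
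\end{proof}

\section{The giant crossing component}\label{sec:crossing}

In this section we show that one crossing component contains all but at most $L^C\sqrt n$ bars. The estimates are expressed in terms of
\[
\phi(t)=n\,t^{k+1}e^{-t}\qquad\text{and}\qquad A=2d(k+2)+4 .
\]

\subsection{A simplex and its first cofacet}

For a $k$-simplex $\sigma$, let $\rho(\sigma)$ be the least radius of a set $\sigma\cup\{q\}$ with $q\in P\setminus\sigma$. Part (2) of the next lemma is the principle behind apparent pairs~\cite{Ba}.

\begin{lemma}\label{lem:pair}
Let $\sigma$ be a $k$-simplex of radius $r<\rho(\sigma)$.
\begin{enumerate}
\item If $\sigma$ is critical and $[r,b)\in D$, then $b\ge\rho(\sigma)$.
\item Suppose that $\tau=\sigma\cup\{q\}$ has radius $\rho(\sigma)$ and that its other facets have radius at most $r$. Then $[r,\rho(\sigma))$ is a bar, represented by $\partial\tau$.
\end{enumerate}
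\end{lemma}

\begin{proof}
For $r\le s<\rho(\sigma)$, the simplex $\sigma$ has no cofacet in $C_s$. So its indicator cochain is a cocycle on $C_s$.

In (1), a cycle representing the bar contains $\sigma$, because $\sigma$ is the only simplex of radius $r$. It pairs nontrivially with the cocycle, so it is nonzero in $H_k(C_s)$.

In (2), the cycle $\partial\tau$ defines a morphism from the interval module of $[r,\rho(\sigma))$ to the persistent homology. The cocycle defines a morphism back. Their composite is $\pm1$, so the interval module is a summand.
\end{proof}

\subsection{Counting bars}\label{sec:counting}

We call $\log(b/a)$ the \emph{log-length} of $[a,b)$.

\begin{lemma}\label{lem:count}
Let $I\subset(0,L^2]$ be an interval and let $x:I\to(0,\infty]$ be measurable. Let $Z$ be the number of bars of $D$ that are born at a value $t\in I$ and have log-length at most $x(t)$. Put
\[
S=\int_I\min\bigl(1,\sqrt{x(t)}\bigr)\,\phi(t)\,\frac{dt}t .
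\]
Then $\E Z\le CS$, and with overwhelming probability $Z\le L^C(1+S)$.
\end{lemma}

\begin{proof}
Let such a bar be born at the critical simplex $\sigma$, with center $z$ and radius $r$. Since $\sigma$ lies in a cycle of $C_r$, there is another point of $P$ within $3r$ of $z$. If $x\le1$, then Lemma~\ref{lem:pair}(1) and~\eqref{eq:meb} give another point within
\[
re^x+r\sqrt{e^{2x}-1}\le r(1+5\sqrt x)
\]
of $z$. So in all cases there is another point within $r(1+5\min(1,\sqrt x))$ of $z$. Call a critical $k$-simplex with value in $I$ a \emph{candidate} if it has this property. The Palm probability of the property is at most $Ct\min(1,\sqrt x)$. By~\eqref{eq:intensity}, the expected number of candidates is at most $CS$.

Tile $T$ by cubes with side between $20L^{2/d}$ and $40L^{2/d}$. For pairwise nonadjacent cubes, the events that they contain the center of a candidate are independent. Split the cubes into boundedly many such families and apply Chernoff's bound. With overwhelming probability, at most $C(S+L^2)$ cubes contain the center of a candidate. Also with overwhelming probability, every cube contains at most $CL^2$ points. Each cube then contains at most $L^C$ centers.
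\end{proof}

\subsection{Planting bars}\label{sec:planting}

Fix the vertices $v_0,\dots,v_k$ of a regular simplex inscribed in the unit sphere of a $k$-dimensional subspace, and a unit vector $v$ orthogonal to that subspace. For $h>0$, an \emph{$h$-template at $z$} is a set $\tau=\sigma\cup\{q\}$, with $\sigma=\{p_0,\dots,p_k\}$, such that
\[
|p_i-z-av_i|\le\frac{ah^2}{20},\qquad |q-z-a(1+h)v|\le\frac{ah^2}{20},\qquad\text{where }a=\rad\sigma .
\]
For $0<x\le h^2$, let $E(z,r,h,x)$ be the event that the points of $P$ in $B(z,r(1+4h))$ form an $h$-template at $z$ with $r\le a\le r(1+x)$.

\begin{lemma}\label{lem:template}
There is $h_0>0$ such that the following holds for $h\le h_0$ and $t=r^d\le 2L$. On $E(z,r,h,x)$, the cycle $\partial\tau$ represents a bar with birth $a$ and log-length in $[0.4h^2,0.6h^2]$. Each facet of $\tau$ lies, together with $z$, in a ball of radius $a$. Moreover,
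\begin{equation}\label{eq:template}
\PP\bigl(E(z,r,h,x)\bigr)\ge c\,x\,h^{A-4}\,t^{k+2}e^{-t(1+4h)^d}.
\end{equation}
\end{lemma}

\begin{proof}
Take $z=0$ and $h_0\le1/10$. The set $\{v_0,\dots,v_k,(1+h)v\}$ has radius $1+h^2/(2+2h)$. The radius is $1$-Lipschitz in the points, so $\log(\rad\tau/a)\in[0.4h^2,0.6h^2]$.

Consider a ball of radius at most $\rad\tau$ that contains $\sigma$. After its radius is increased to $a(1+h^2)$, it contains all the points $av_i$. By~\eqref{eq:meb}, its center is within $2ah$ of $0$. Hence the ball contains no point of $P$ outside $\tau$, and $\rho(\sigma)=\rad\tau$. The same estimate shows that the smallest ball containing $\sigma$ contains $0$.

For each $i$, the unit vectors $v$ and $v_j$, $j\ne i$, are linearly independent. So they lie, together with $0$, in a ball of radius less than $1$. By continuity, if $h_0$ is small, each of the other facets lies together with $0$ in a ball of radius $a$. Now Lemma~\ref{lem:pair}(2) gives the bar.

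The $h$-templates at $0$ form a cone in $\R^{d(k+2)}$. Those with $a\le1$ have volume at least $ch^{2d(k+2)}$, since they include all perturbations of size $h^2/200$ of $\frac12(v_0,\dots,v_k,(1+h)v)$. By scaling, those with $r\le a\le r(1+x)$ have volume at least $cxh^{2d(k+2)}t^{k+2}$. They lie in $B(0,r(1+4h))$, and~\eqref{eq:template} follows.
\end{proof}

The torus contains at least $cn/t$ disjoint balls of radius $5r$. So the probability that none of these events occurs in them is at most
\begin{equation}\label{eq:fail}
\exp\bigl(-c\,x\,h^{A-4}\,n\,t^{k+1}e^{-t(1+4h)^d}\bigr).
\end{equation}
With $r=1$, $h=h_0$ and $x=h_0^2$, Chernoff's bound shows that $D$ has at least $cn$ bars with overwhelming probability. By~\eqref{eq:intensity}, the expected number of bars is at most $Cn$.

\subsection{The giant crossing component}

The function $\phi$ is unimodal. Define $t_-$ and $t_+$ by $\{\phi\ge L^{A+3}\}=[t_-,t_+]$. Then
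\[
t_-\sim(L^{A+3}/n)^{1/(k+1)},\qquad t_+=L-(A+2-k)\log L+o(1).
\]
On this interval put $x_*(t)=L^A/\phi(t)\le L^{-3}$. Call a bar \emph{short} if it is born at a value $t\in[t_-,t_+]$ and has log-length at most $7x_*(t)$.

\begin{proposition}\label{prop:crossing}
With overwhelming probability, $D$ has a crossing component $G$ with the following properties.
\begin{enumerate}
\item The bars of $G$ cover all radii with values in $[1,t_+]$.
\item All but $L^C$ of the bars outside $G$ are short.
\item At most $L^C\sqrt n$ bars lie outside $G$, and no radius belongs to more than $L^C$ of them.
\end{enumerate}
\end{proposition}

\begin{proof}
When $\log r$ changes by $O(L^{-3})$, the value of $\phi$ changes by a factor $1+o(1)$. So we may partition the radii with values in $[t_-,t_+]$ into consecutive \emph{slots} $I_1,\dots,I_M$, where a slot beginning at the value $t$ has log-length between $x_*(t)$ and $3x_*(t)$. We have $M\le n$.

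Call a bar \emph{standard} if its log-length is in $[0.4L^{-2},0.6L^{-2}]$. Apply~\eqref{eq:fail} with $h=1/L$ and $x=x_*(t)$. It shows that a given slot contains the birth of a standard bar, except with probability $e^{-cL^4}$. Assume that every slot does.

Two standard bars cross if the logarithms of their births differ by between $0.25L^{-2}$ and $0.35L^{-2}$. Slots have log-length $O(L^{-3})$. So two standard bars born in the same slot or in adjacent slots cross a common third one. Hence all standard bars born in the slots belong to one crossing component $G$. This proves (1).

Suppose that a bar contains some, but not all, of the endpoints of $G$. We claim that it belongs to $G$. Otherwise it crosses no bar of $G$, so each bar of $G$ has both of its endpoints inside it or neither. Both kinds occur, and bars of different kinds do not cross. This contradicts the definition of $G$.

In particular, a bar outside $G$ that is born in $I_j$, with $2\le j\le M-1$, dies in $I_j\cup I_{j+1}$. Such a bar is short. By Lemma~\ref{lem:count} with $x=\infty$, at most $L^C$ bars are born in each slot, and at most $L^C$ are born outside the slots. This proves (2) and the second part of (3). Lemma~\ref{lem:count} with $x=7x_*$ bounds the number of short bars by $L^C\sqrt n$, because $\int_0^\infty\sqrt{\phi(t)}\,dt/t\le C\sqrt n$.
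\end{proof}

\section{Reconstruction of random bar codes}\label{sec:reconstruct}

In this section we attach the short bars to their samples. Near a value $t$ there are at most about $\sqrt{\phi(t)}$ short bars per unit of $\log t$. We show that a second sample has nearly the same Betti number there with probability at most about $1/\sqrt{\phi(t)}$. These two factors cancel.

\subsection{Anticoncentration of Betti numbers}

We use the Kolmogorov--Rogozin inequality~\cite{Ro}. For independent integer-valued random variables $Y_i$, it states that
\[
\sup_j\PP\Bigl(\sum_iY_i=j\Bigr)\le C\Bigl(\sum_i\bigl(1-\sup_j\PP(Y_i=j)\bigr)\Bigr)^{-1/2}.
\]

\begin{lemma}\label{lem:anti}
If $t=r^d\in[t_-,t_+]$, then $\sup_j\PP(\beta_D(r)=j)\le L^C\phi(t)^{-1/2}$.
\end{lemma}

\begin{proof}
With overwhelming probability, $\beta_D(r)$ differs from $\beta_k(X_r)=\dim H_k(X_r)$ by at most $\binom dk$. So it suffices to bound the atoms of $\beta_k(X_r)$.

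Choose at least $cn/t$ points $z_i$ at mutual distances at least $10r$. Put $h=1/L$, $x=h^2/10$ and $r'=r/(1+x)$. Let $B_i=B(z_i,r'(1+4h))$ and $E_i=E(z_i,r',h,x)$. The radius of $B_i$ is between $r$ and $1.1r$. By Lemma~\ref{lem:template}, the event $E_i$ has probability at least $p=cL^{-A}t^{k+2}e^{-t}$, and it produces a bar containing $r$.

Let $P_i$ be the set of points of $P$ in $B(z_i,4r)\setminus B_i$. If $t\le1$, call $i$ \emph{shielded} when $P_i$ is empty. If $t>1$, call $i$ shielded when the $r$-balls around $P_i$ cover the shell $r/2\le|y-z_i|\le3r$. For this it suffices that each of boundedly many balls of radius $r/20$ contain a point. In either case the indices are shielded independently, with probability at least $c$. So at least $cn/t$ of them are shielded, except with probability $e^{-cn/L}$.

Condition on the points outside all the $B_i$, and then on the points in the unshielded $B_i$. We claim that $\beta_k(X_r)$ is, up to an error of at most $1$, a constant plus $\sum Y_i$. Here the sum is over shielded $i$, the $Y_i$ are independent, and
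\[
\PP(Y_i=0)\ge c,\qquad \PP(Y_i\ge1)\ge p .
\]
The Kolmogorov--Rogozin inequality then gives the bound $C(np/t)^{-1/2}$, as required.

If $t\le1$, the $r$-balls around $P\cap B_i$ are disjoint from all the others. Let $Y_i$ be the $k$th Betti number of their union. It is $0$ if $B_i$ is empty, and it is positive on $E_i$.

If $t>1$, let $O_i$ be the closed ball $B(z_i,3r)$, and let $X'$ be the union of $X_r$ and the shielded $O_i$. The conditioning determines $X'$. Put $Y_i=\dim H_{k+1}(O_i,X_r\cap O_i)$. Given the conditioning, this depends only on $P\cap B_i$. By excision, $\dim H_{k+1}(X',X_r)=\sum Y_i$.

Let $X''\subset X_r$ be the complement in $X'$ of the open balls $B(z_i,r/2)$, for $i$ shielded. The map $H_j(X')\to H_j(X',X_r)$ factors through $H_j(X',X'')$, which vanishes for $j<d$. For $j=d$ the map has rank at most $\dim H_d(X')\le1$. The exact sequence of the pair now gives
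\[
\beta_k(X_r)-\beta_k(X')-\sum Y_i\in\{0,-1\}.
\]

We have $Y_i=0$ if some point of $P$ is within $r/2$ of $z_i$. On $E_i$, the cycle $\partial\tau$ is nonzero in $H_k(X_r)$. By Lemma~\ref{lem:template}, it is coned off in the \v{C}ech complex when the point $z_i$ is added. So it is zero in $X_r\cup B(z_i,r)=X_r\cup O_i$, and $Y_i\ge1$. This proves the claim.
\end{proof}

\subsection{The reconstruction theorem}

Given $N$ and the average landscape, proceed as follows.
\begin{enumerate}
\item Use Proposition~\ref{prop:kinks} to find the bars, their levels and the crossing components.
\item Let $G_1,\dots,G_N$ be the $N$ largest crossing components, and put $G_i$ in $\widehat D_i$.
\item Put each remaining bar, with birth $a$ and level $j$, in a $\widehat D_i$ for which $|j-\beta_{G_i}(a)|$ is least.
\end{enumerate}

\begin{theorem}\label{thm:reconstruct}
Let $1\le k\le d-1$, let $q$ be fixed, and let $N=N(n)\le n^q$. Let $D_1,\dots,D_N$ be independent copies of $D$. With high probability, the procedure above returns exactly the bars of $\bigcup_iD_i$, and after reordering the $\widehat D_i$,
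\[
\sum_{i=1}^N\bigl|D_i\setminus\widehat D_i\bigr|\le N\min(N,\sqrt n)\,(\log n)^C .
\]
The constant $C$ depends only on $d$ and $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:generic}, the first step succeeds almost surely. With high probability, every $D_i$ has at least $cn$ bars and satisfies Proposition~\ref{prop:crossing}, with a constant that we now fix as $C_1$. The second step then selects the giant crossing components, and we may assume that $G_i\subset D_i$. Only bars outside these components can be misplaced. There are at most $NL^{C_1}\sqrt n$ of them, and all but $NL^{C_1}$ are short.

Suppose that a short bar of $D_i$ with birth $a$ is put in $\widehat D_{i'}$, where $i'\ne i$. Its level $\beta_{D_i}(a)$ is within $L^{C_1}$ of $\beta_{G_i}(a)$. It is therefore within $L^{C_1}$ of $\beta_{G_{i'}}(a)$, and so
\begin{equation}\label{eq:close}
|\beta_{D_i}(a)-\beta_{D_{i'}}(a)|\le2L^{C_1}.
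\end{equation}
The bar codes $D_i$ and $D_{i'}$ are independent. By Lemmas~\ref{lem:count} and~\ref{lem:anti}, the expected number of short bars of $D_i$ satisfying~\eqref{eq:close} is at most
\[
L^C\int_{t_-}^{t_+}\sqrt{x_*(t)}\,\phi(t)\cdot\phi(t)^{-1/2}\,\frac{dt}t
=L^{C+A/2}\log\frac{t_+}{t_-}\le L^{C+A/2+2}.
\]
Sum over the pairs $(i,i')$ and apply Markov's inequality.
\end{proof}

\section{The components of a random bar code}\label{sec:components}

In this section we describe the two ends of the bar code. We parametrize bars by values rather than radii, which does not affect the components. The \emph{giant component} is the component containing $G$. By Proposition~\ref{prop:crossing}, with high probability it is the largest component and covers $[1,t_+]$.

\subsection{The sparse end}

\begin{lemma}\label{lem:left}
The number of bars to the left of the giant component is bounded in probability.
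\end{lemma}

\begin{proof}
Fix $K\ge1$ and put $x=h_0^2/10$. Let $r_j=(K/n)^{1/(d(k+1))}e^{jx}$, for those $j\ge0$ with $r_j\le1$. Apply~\eqref{eq:fail} with $h=h_0$. Each interval $[r_j,r_je^x]$ contains the birth of a bar of log-length at least $4x$, except with total probability at most
\[
\sum_{j\ge0}\exp\bigl(-cKe^{d(k+1)jx}\bigr).
\]
This tends to $0$ as $K\to\infty$. Consecutive such bars overlap, so they all belong to the giant component. By Lemma~\ref{lem:count}, the expected number of bars born before the radius $r_1$ is at most $CK$.
\end{proof}

\subsection{The vacant set}

For the dense end we fix the notation
\[
t_0=t_+-1,\qquad t_2=L+d\log L,\qquad \eps=\frac{(\log L)^2}{L},\qquad \Delta=\frac{(\log L)^5}{L}.
\]
From now on $r_0=t_0^{1/d}$ and $U=\{f\ge r_0\}$. Note that $ne^{-t_0}\le L^C$. By~\eqref{eq:intensity}, with high probability no bar is born after $t_2$. We use the elementary bound
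\begin{equation}\label{eq:lune}
\operatorname{vol}\bigl(B(y',r)\setminus B(y,r)\bigr)\ge c\,r^d\min(1,|y-y'|/r).
\end{equation}

Fix an $(r_0/L)$-net of $T$ with at most $CL^d$ points in each ball of radius $10r_0$. Call a net point \emph{empty} if the open ball of radius $r_0(1-1/L)$ around it contains no point of $P$. This has probability $e^{-t_0+O(1)}$. Every point of $U$ is within $r_0/L$ of an empty net point.

\begin{lemma}\label{lem:clusters}
With high probability, $U$ is a union of clusters of diameter at most $\eps r_0$ at mutual distances at least $r_0$.
\end{lemma}

\begin{proof}
There are at most $nL^C$ pairs of net points at distance between $\eps r_0/2$ and $2r_0$. By~\eqref{eq:lune}, both points of such a pair are empty with probability at most $C\exp(-t_0-c(\log L)^2)$. So with high probability no two points of $U$ are at distance between $\eps r_0$ and $r_0$.
\end{proof}

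\begin{lemma}\label{lem:short}
If $k\le d-2$, then with high probability every bar that dies after $t_0$ has length at most $\Delta$.
\end{lemma}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:clusters}, and let $r\ge r_0$. Intersect $\{f>r\}$ with each cluster and take the convex hull. Let $H$ be the union of these disjoint open convex sets. For a convex combination $y=\sum\theta_iy_i$ of points in one such intersection, and any lift $p$ of a point of $P$,
\[
|y-p|^2=\sum\theta_i|y_i-p|^2-\sum\theta_i|y_i-y|^2>r^2-\eps^2r_0^2 .
\]
Thus $X_{r'}\subset T\setminus H\subset X_r$, where $r'^2=r^2-\eps^2r_0^2$.

The space $T\setminus H$ is a deformation retract of $T$ minus a finite set. Since $k+1<d$, the map $H_k(T\setminus H)\to H_k(T)$ is injective. So a class of $H_k(X_{r'})$ that vanishes in $T$ already vanishes in $X_r$. Hence no finite bar contains both of the radii $r'$ and $r$.

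It follows that a bar with radii $a<b$ and $b>r_0$ satisfies $b^2-a^2\le\eps^2r_0^2$. If $a^d\le t_2$, this gives $b^d-a^d\le CL\eps^2\le\Delta$.
\end{proof}

\subsection{The top degree}

\begin{theorem}\label{thm:top}
For $k=d-1$, the number of bars outside the giant component is bounded in probability.
\end{theorem}

\begin{proof}
Let $t=r^d=L+(d-\frac32)\log L$. By~\eqref{eq:intensity}, with high probability no bar is born after $t$. In view of Lemma~\ref{lem:left}, it suffices to find a bar containing $[t_0,t]$.

The volume $V$ of $T\setminus X_r$ has mean $\omega_dL^{3/2-d}$. By~\eqref{eq:lune},
\[
\operatorname{Var}V\le\E V\int_{|y|\le2r}e^{-ct|y|/r}\,dy\le CL^{1-d}\,\E V .
\]
So $V\ge cL^{3/2-d}$ with high probability. A cluster has volume at most $CL^{1-d}(\log L)^{2d}$. Hence there are points $y,y'\notin X_r$ in different clusters.

The sphere of radius $r_0/2$ around $y$ lies in $X_{r_0}$. Its class is zero in $T$. It is nonzero in $T\setminus\{y,y'\}$, and therefore in $X_r$. This gives the required finite bar.
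\end{proof}

\subsection{The last bars}

For the rest of the paper $k\le d-2$. Put
\begin{equation}\label{eq:gamma}
\kappa=(d-k)\frac{\omega_{d-1}\,\omega_{d-k}}{\omega_d\,\omega_{d-k-1}},\qquad
\gamma=\frac{\kappa^2}{d},\qquad
m(t)=\frac\alpha\gamma\,nL^{k-2}e^{-t}.
\end{equation}
We will see that the last bars are born at rate $\gamma Lm(t)$ and have mean length $1/(\gamma L)$, to leading order.

Partition $T$ into congruent cubical \emph{boxes}, whose number is of order $\sqrt n$. Call a critical $k$-simplex \emph{late} if its value is in $[t_0,t_2]$ and its center is at least $10r_0$ from the boundary of its box. The expected number of critical $k$-simplices with values in $[t_0,t_2]$ is at most $L^C$. So with high probability all of them are late.

For a late simplex $\sigma$ of value $t$, put $\ell=\rho(\sigma)^d-t$. Call $\sigma$ \emph{good} if it is the only late simplex in its box, $\ell\le\Delta$, and the hypothesis of Lemma~\ref{lem:pair}(2) holds. Otherwise call it \emph{bad}. A good simplex gives the bar $[t,t+\ell)$. Being late or good depends only on the points in the box.

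\begin{lemma}\label{lem:palm}
Let $\eta=1/(7d)$. Under the Palm law of a late simplex $\sigma$, uniformly in its value $t$ and in $y\ge0$,
\[
\PP(\sigma\text{ is bad})=O(L^{-\eta}),\qquad \PP(L\ell>y)=e^{-\sqrt{2\gamma y}}+O(L^{-\eta}).
\]
\end{lemma}

\begin{proof}
Put the center of $\sigma$ at $0$. Its vertices are $ru_0,\dots,ru_k$, and they span a $k$-dimensional subspace $F$. The volume of the parallelepiped spanned by a list of vectors is the product of the distances from each vector to the span of the previous ones. A uniform unit vector is within $x$ of a given proper subspace with probability $O(x)$.

Let $\theta=L^{-1/6}$. Except with probability $O(\theta^{1/k})$, every $k$ of the $u_i$ span volume at least $\theta$. Condition on such a simplex. Its convex hull contains the ball of radius $c\theta r$ in $F$. Hence $\min_i\langle v,u_i\rangle\le-c\theta|v|$ for all $v\in F$.

\emph{The length.} Let $\rho^d=t+y/L$, where $y\le(\log L)^5$, and let $s^2=\rho^2-r^2$. Then
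\[
\frac{s^2}{r^2}=\frac{2y}{dLt}\bigl(1+O(y/L^2)\bigr).
\]
We have $L\ell>y$ exactly when no other point lies in the union $W$ of the balls of radius $\rho$ containing $\sigma$. A point $v+v'\in F\oplus F^\perp$ is the center of such a ball exactly when
\[
|v|^2+|v'|^2-2r\langle v,u_i\rangle\le s^2\quad\text{for all }i.
\]
This holds if $v=0$ and $|v'|\le s$. It implies that $|v'|\le s$ and $|v|\le Cs^2/(\theta r)$. So, if $Q$ is the ball of radius $s$ in $F^\perp$,
\[
Q+B(0,r)\subset W\subset Q+B\bigl(0,r+Cs^2/(\theta r)\bigr).
\]
The first intrinsic volume of $Q$ is $(d-k)\omega_{d-k}s/\omega_{d-k-1}$. By Steiner's formula~\cite{Sc}, the expected number of points in $W\setminus B(0,r)$ is
\[
t\Bigl(\frac{\kappa s}r+O\Bigl(\frac{s^2}{\theta r^2}\Bigr)\Bigr)=\sqrt{2\gamma y}+O(L^{-1/2}).
\]
This proves the second estimate for $y\le(\log L)^5$, and larger $y$ follow by monotonicity. In particular, $\PP(\ell>\Delta)=O(L^{-\eta})$.

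\emph{Nearby simplices.} Let $\delta=(\log L)^3/L$. Call a set $\sigma'\ne\sigma$ of $k+1$ points of $P$ a \emph{rival} if it lies in $B(0,r(1+\delta))$ and its convex hull meets $B(0,2\sqrt\delta\,r)$. The directions of the points of a rival span volume at most $C\sqrt\delta\le L^{-1/3}$. At most $k$ of them are among the $u_i$, and these span volume at least $\theta$. List these first. Then one of the remaining directions is within $L^{-1/(6d)}$ of the span of the previous ones.

The points in the shell $r<|p|\le r(1+\delta)$ have independent uniform directions. Their number is Poisson with mean $O((\log L)^3)$. So the expected number of rivals is at most $(\log L)^CL^{-1/(6d)}=O(L^{-\eta})$.

Suppose that there is no rival and that $\ell\le\Delta$. By~\eqref{eq:meb}, the first cofacet $\tau$ of $\sigma$ lies in $B(0,r(1+\delta))$. If another facet of $\tau$ had radius at least $r$, then by~\eqref{eq:meb} the center of its smallest ball would be within $2\sqrt\delta\,r$ of $0$. That facet would be a rival. So the hypothesis of Lemma~\ref{lem:pair}(2) holds. Another late simplex with center within $\eps r_0$ of $0$ would also be a rival, since $t_2-t_0=O(\log L)$.

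\emph{Distant simplices.} Any other late simplex in the box has its center in $U$. It gives an empty net point at distance at least $\eps r_0/2$ from $0$. There are at most $CL^d$ such net points within $3r_0$ of $0$. By~\eqref{eq:lune}, each is empty with Palm probability at most $\exp(-c(\log L)^2+C\log L)$. There are at most $\sqrt n\,L^C$ other relevant net points, and each is empty with probability at most $L^C/n$. The total is $O(L^{-\eta})$.
\end{proof}

For each box, record the interval of its good simplex or the values of its bad simplices. These records are independent and identically distributed. Each is nonempty with probability $p\le L^C/\sqrt n$. Replace each record by a Poisson$(p)$ number of independent copies of a record conditioned to be nonempty. This can be done so that nothing changes, except with probability at most $C\sqrt n\,p^2\to0$. The intensities are unchanged. Together with~\eqref{eq:intensity} and Lemmas~\ref{lem:short} and~\ref{lem:palm}, this gives the following description.

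\begin{proposition}\label{prop:queue}
The bar code can be coupled with a Poisson process of \emph{good intervals} $[t,t+\ell)$ and an independent point process of \emph{bad times}, both with $t\in[t_0,t_2]$, so that the following hold.
\begin{enumerate}
\item The good intervals have intensity $\psi(t)\,dt\,\nu_t(d\ell)$, where $\psi(t)=\gamma Lm(t)(1+O(L^{-\eta}))$. Each $\nu_t$ is a probability measure on $(0,\Delta]$ with $\nu_t(L\ell>y)=e^{-\sqrt{2\gamma y}}+O(L^{-\eta})$.
\item The bad times have intensity $O(L^{1-\eta}m(t))\,dt$.
\item With high probability, every good interval is a bar, every other bar born after $t_0$ is born at a bad time, and every bar that dies after $t_0$ has length at most $\Delta$.
\end{enumerate}
\end{proposition}

Since $\int_0^\infty e^{-\sqrt{2\gamma y}}\,dy=1/\gamma$, the number of good intervals covering $t\in[t_0+\Delta,t_2]$ is Poisson with mean
\begin{equation}\label{eq:mu}
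\mu(t)=\int_0^\Delta\psi(t-x)\,\nu_{t-x}(\ell>x)\,dx=m(t)\bigl(1+O(L^{-\eta/2})\bigr).
\end{equation}

\subsection{The components in lower degrees}

We can now describe the components. Let $\xi_1,\xi_2,\dots$ be independent exponential random variables of mean $1$.

\begin{theorem}\label{thm:components}
Let $1\le k\le d-2$, and let $\gamma$ and $m$ be as in~\eqref{eq:gamma}. As $n\to\infty$, the following hold.
\begin{enumerate}
\item The number of components of $D$, divided by $\log n$, converges to $\gamma$ in probability.
\item Let $Z_n$ be the number of bars outside the giant component, and let $t_n^*$ be the value at which that component ends. Each of
\[
\frac{Z_n}{\gamma\log n}-\log(\gamma\log n)\qquad\text{and}\qquad m(t_n^*)-\log(\gamma\log n)
\]
converges in distribution to the standard Gumbel law. In particular, in probability,
\[
t_n^*=\log n+(k-2)\log\log n-\log\log\log n+\log(\alpha/\gamma)+o(1).
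\]
\item List the components to the right of the giant component in order. Their sizes, divided by $\gamma\log n$, converge in finite-dimensional distributions to $(\xi_1,\xi_2/2,\xi_3/3,\dots)$.
\item For $x>0$, the probability that the second largest component has at most $x\gamma\log n$ bars converges to $\prod_{j\ge1}(1-e^{-jx})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the coupling of Proposition~\ref{prop:queue}, at values after $t_0+\Delta<t_+$. A \emph{break} is a birth that lies in no earlier bar. The breaks are the left ends of the components to the right of the giant component. A \emph{good break} is the birth of a good interval that lies in no earlier good interval. By the Mecke formula, good breaks have intensity $\psi e^{-\mu}$.

\emph{Step 1: there are no early breaks.} Define $t_1$ by $m(t_1)=3\log L$. By~\eqref{eq:mu} and $dm=-m\,dt$, the expected number of good breaks in $[t_0+\Delta,t_1]$ is at most
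\[
CL\int_{3\log L}^\infty e^{-m/2}\,dm=O(L^{-1/2}).
\]
With high probability $t_1$ lies in a good interval. Any uncovered point of $[t_0+\Delta,t_1]$ would then be followed by a good break before $t_1$. So with high probability the giant component extends past $t_1$.

\emph{Step 2: comparison of breaks and good breaks.} On $[t_1,t_2]$ use the coordinate
\[
w=\gamma Le^{-m(t)},\qquad dw=\gamma Lm(t)e^{-m(t)}\,dt .
\]
It increases from $\gamma L^{-2}$ to $(1-o(1))\gamma L$. Here $\mu=m+o(1)$ uniformly, so good breaks have intensity $(1+o(1))\,dw$.

A good break can fail to be a break only if there is a bad time at most $\Delta$ before it. This has probability $O(L^{-\eta}(\log L)^6)$. A break can fail to be a good break only if it is a bad time not covered by a good interval. Such times have intensity $O(L^{1-\eta}me^{-\mu})\,dt$. Both estimates use the independence of the two processes. So the two kinds of break differ only within a set of \emph{exceptional times} of intensity $O(L^{-\eta/2})\,dw$.

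\emph{Step 3: correlations.} By the multivariate Mecke formula, the factorial moment density of the good breaks at $s_1<\dots<s_j$ is
\[
\psi(s_1)e^{-\mu(s_1)}\prod_{i=2}^jg(s_{i-1},s_i),
\]
where
\[
g(s,s')=\psi(s')\,\nu_s(\ell\le s'-s)\exp\Bigl(-\int_s^{s'}\psi(u)\,\nu_u(\ell>s'-u)\,du\Bigr).
\]
If $s'-s\ge\Delta$, then $g(s,s')=\psi(s')e^{-\mu(s')}$. Put $\zeta(s)=\int_s^{s+\Delta}g(s,s')\,ds'$. For $s\ge t_1$ we have $\zeta(s)\le C(\log L)^6$.

Suppose in addition that $m=m(s)\ge\frac12\log L$, and substitute $y=L(s'-s)$. We have $\nu_s(\ell\le y/L)\le C(\sqrt y+L^{-\eta})$, and the integral in the exponent is at least $cm\min(y,1)$. Therefore
\[
\zeta(s)\le C\int_0^1m(\sqrt y+L^{-\eta})e^{-cmy}\,dy+Cm(\log L)^5e^{-cm}=o(1).
\]

It follows that, on bounded intervals of $w$, all factorial moments of the good breaks converge to those of a unit-rate Poisson process. By Step 2, the coordinates $w_1<w_2<\cdots$ of the breaks converge to the points $\Gamma_1<\Gamma_2<\cdots$ of such a process on $(0,\infty)$. It also follows that the number $Y$ of good breaks in any subinterval $I$ of $[t_1,t_2]$ satisfies
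\begin{equation}\label{eq:var}
\operatorname{Var}Y\le\bigl(1+2\sup\nolimits_I\zeta\bigr)\,\E Y .
\end{equation}
For $I=[t_1,t_2]$ we have $\E Y\sim\gamma L$. Chebyshev's inequality, Step 2 and Lemma~\ref{lem:left} now prove (1).

\emph{Step 4: counting bars.} The number of good births after $t\in[t_1,t_2]$ is Poisson with mean $\gamma L(m(t)+o(1))$. By Kolmogorov's maximal inequality, its deviation from the mean is $o(L)$ uniformly in $t$, in probability. The expected number of bad times after $t_1$ is $o(L)$. So the number of bars born after $t$ is
\begin{equation}\label{eq:after}
\gamma L\bigl(m(t)+o(1)\bigr)=\gamma L\bigl(\log(\gamma L)-\log w+o(1)\bigr),
\end{equation}
uniformly and in probability.

The variable $-\log\Gamma_1$ has the standard Gumbel law. With Lemma~\ref{lem:left}, this proves the statement about $Z_n$. There is no good birth between $t_n^*$ and the first break. With high probability, every interval of length $L^{-1/2}$ in $[t_1,t_2]$ on which $m\ge1$ contains a good birth. So $m(t_n^*)$ differs by $o(1)$ from the value of $m$ at the first break. This proves (2).

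By~\eqref{eq:after}, the $j$th component after the giant component has $\gamma L(\log(w_{j+1}/w_j)+o(1))$ bars. The variables $\log(\Gamma_{j+1}/\Gamma_j)$ are independent and exponential with means $1/j$. This proves (3).

\emph{Step 5: the later components are small.} Fix $\delta\in(0,1)$ and $K\ge1$. Cut the range $w\ge K$ into intervals on which $\log w$ increases by $\delta$, and a shorter remainder. There are $O(\delta^{-1}\log L)$ of them. The interval starting at $w$ has $\E Y\ge c\delta w$.

By~\eqref{eq:var}, the probability that $Y<\frac12\E Y$ is at most $C/(\delta w)$ if $m\ge\frac12\log L$ throughout the interval. Otherwise $w\ge c\sqrt L$, and the probability is at most $C(\log L)^6/(\delta w)$. By Markov's inequality, the interval contains at least $\frac12\E Y$ exceptional times with probability $O(L^{-\eta/2})$. So every full interval contains a break, except with probability $C/(\delta^2K)+o(1)$.

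In that case~\eqref{eq:after} shows that each component starting at $w\ge K$ has at most $(2\delta+o(1))\gamma L$ bars. Let $K\to\infty$ and then $\delta\to0$. By (3) and Lemma~\ref{lem:left}, the size of the second largest component, divided by $\gamma L$, converges to $\max_j\xi_j/j$. This proves (4).
\end{proof}

\subsection{Noninvertibility}

The gaps at the end of the bar code limit what any average landscape can determine.

\begin{corollary}\label{cor:ambiguous}
Let $1\le k\le d-2$ and $N\ge2$, and let $D_1,\dots,D_N$ be independent copies of $D$. With high probability, one can move at least $\gamma\log n$ bars between $D_1$ and $D_2$, keeping their giant components in place, without changing the average landscape.
\end{corollary}

\begin{proof}
Fix $J\ge1$ and consider the values $s_j$ with $m(s_j)=1+j/J$, for $1\le j\le J$. They are more than $\Delta$ apart. By~\eqref{eq:mu}, they are left uncovered by the good intervals independently, each with probability at least $e^{-2}-o(1)$. With high probability no bad time lies within $\Delta$ of any of them.

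So, with probability at least $1-(1-e^{-4})^J-o(1)$, some $s_j$ lies in no bar of $D_1$ and in no bar of $D_2$. By~\eqref{eq:after}, each of these bar codes has at least $(1-o(1))\gamma L$ bars born after $s_j$. Exchange these two sets of bars. The two landscapes are unchanged to the left of $s_j$ and are exchanged to its right, so their sum is unchanged. Since $J$ is arbitrary, the result follows.
\end{proof}

\end{document}
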